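# Learning and Testing Latent Ising Models Beyond Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kandiros, Daskalakis, Dagan and Choo showed that the total variation distance between two latent-tree Ising models is controlled by their marginals on pairs of leaves. We carry this localization principle to graphs with cycles. Our main result is that a latent tree is determined by its four-wise marginals among *all* zero-field ferromagnetic Ising models, on any graph, with any weights and any number of hidden nodes. If the moments of order at most four agree within $\eta$, then the distance is at most $n^5\eta$. This gives a polynomial-time test of whether a partially observed ferromagnet behaves like a tree. The same method learns, in polynomial time, all ferromagnets whose 2-connected blocks have boundedly many ports. We also show that marginals of polylogarithmic order determine ferromagnetic restricted Boltzmann machines of arbitrary degree. With external fields, in contrast, localization fails even at order $n^c$ and bounded treewidth.

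## 1 Introduction

A localization theorem bounds the distance between two high-dimensional distributions by the differences between their small marginals. It reduces testing and learning to the estimation of a few moments. For fully observed graphical models, such theorems come from the factorization of the density. Hiding some variables destroys that factorization.

Kandiros, Daskalakis, Dagan and Choo [KDDC23] overcame this difficulty for Ising models on trees. Their proof deforms one tree into the other, so both models must be trees. In particular, their tester assumes that the data come from a tree, and it cannot check that assumption.

Some restriction is needed once cycles are allowed. With couplings of both signs, hidden nodes can encode a noisy parity [BKM19]. A noisy parity of all coordinates is far from the uniform distribution, yet it has the same proper marginals. The natural restriction is *ferromagnetism*, which every tree satisfies after relabeling spins. We consider three goals.

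1. **(Localization):** Bound the distance between two partially observed ferromagnets in terms of small marginals, when the graphs may have cycles.
2. **(Testing):** Given samples from an arbitrary ferromagnet, decide whether it equals a given latent tree, or whether it is a latent tree at all.
3. **(Learning):** Learn ferromagnets with hidden cycles in total variation, with no assumptions on the weights.

We put no bound on the number of hidden nodes, so counting parameters does not even give a polynomial sample size for Goal 2.

### 1.1 Results

A *ferromagnet* is a finite graph $G=(V,E)$ with weights $\theta_e\in[0,1]$. It defines the distribution
$$\Pr[\sigma]\propto\prod_{uv\in E}(1+\theta_{uv}\sigma_u\sigma_v),\qquad \sigma\in\{-1,1\}^V.$$
An arbitrary subset $[n]\subseteq V$, with $n\ge2$, is observed. A *latent ferromagnet* is the law of $x=(s_i\sigma_i)_{i\in[n]}$ for some fixed signs $s_i$. Because of these signs, the class contains every *latent tree*, meaning the leaf distribution of a tree with weights in $[-1,1]$. We write $x_S=\prod_{i\in S}x_i$ and
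$$\rho_d(P,Q)=\max_{|S|\le d}\big|\mathbb E_P[x_S]-\mathbb E_Q[x_S]\big|.$$

**Theorem 1.** *Let $Q$ be a latent tree and let $P$ be any latent ferromagnet. Then*
$$\mathrm{TV}(P,Q)\le n^5\rho_4(P,Q).$$

The previous bound was $O(Dn^5\rho_2)$ for two trees, one of them of diameter $D$ [KDDC23].

Order four is necessary in Theorem 1. A star with four leaves and equal weights in $(0,1)$ has the same marginals of order at most three as a fully observed $K_4$ with suitable equal weights. The two laws differ, because only the star's log-density has a quartic term.

**Corollary 1.** *Given samples from an arbitrary latent ferromagnet $P$, the following problems can be solved in polynomial time with success probability $1-\delta$.*

- ***Identity:*** *given a latent tree $Q$, distinguish $P=Q$ from $\mathrm{TV}(P,Q)>\epsilon$. This takes $O(n^{10}\log(n/\delta)/\epsilon^2)$ samples.*
- ***Tree structure:*** *distinguish the case that $P$ is a latent tree from the case that it is $\epsilon$-far from every latent tree.*

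Next we allow cycles in both models. For $k\ge3$, let $\mathcal F_k$ be the class of latent ferromagnets with the following property. There is a tree $T$ with leaf set $[n]$ and degrees at most $k$ such that, for each edge of $T$, the observed spins on its two sides are independent given a single spin of $G$.

Call a vertex of $G$ a *port* if it is observed or is a cut vertex. Then $\mathcal F_k$ contains every model on a connected graph whose 2-connected blocks each have at most $k$ ports. To see this, take the incidence tree of blocks and ports and attach a leaf to each observed port. Then prune unlabeled leaves and resolve the port nodes into nodes of degree at most three. The blocks themselves may be arbitrarily large and dense.

**Theorem 2.** *There is an algorithm that takes samples from an arbitrary latent ferromagnet $P$ and uses $(n/\epsilon)^{O(k)}\log(2/\delta)$ samples and arithmetic operations. It either rejects or outputs a sampler and an evaluator for a distribution $\widehat P$. With probability $1-\delta$, both of the following hold.*

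- ***Completeness:*** *if $P\in\mathcal F_k$, it does not reject.*
- ***Soundness:*** *if it does not reject, then $\mathrm{TV}(P,\widehat P)\le\epsilon$.*

*Moreover, if $Q\in\mathcal F_k$ and $\rho_{\max(k,4)}(P,Q)\le(\epsilon/n)^{Ck}$, then $\mathrm{TV}(P,Q)\le\epsilon$. Here $C$ is an absolute constant.*

Our third result covers graphs with no small separators. A latent ferromagnet is *restricted of size $N$* if no two hidden nodes are adjacent, $|V|\le N$, and $\sum_e\operatorname{artanh}\theta_e\le N$. This includes ferromagnetic restricted Boltzmann machines (RBMs) of any degree. Edges between observed nodes are also allowed.

**Theorem 3.** *Let $P,Q$ be restricted of size $N$, let $\epsilon\le1/2$, and put $L=\log(N/\epsilon)$. There are $d=O(L^4)$ and $\eta=e^{-O(L^5)}$ such that $\rho_d(P,Q)\le\eta$ implies $\mathrm{TV}(P,Q)\le\epsilon$.*

Comparing empirical moments therefore tests whether two such models are equal in quasi-polynomial time.

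Finally, ferromagnetism alone does not imply localization. A *ferromagnet with fields* has an additional factor $\exp(\sum_vh_v\sigma_v)$, where the $h_v$ may have either sign.

**Theorem 4.** *There is $c>0$ such that, for infinitely many $n$, there are two ferromagnets with fields whose observed laws satisfy $\rho_{n^c}(P,Q)=0$ and $\mathrm{TV}(P,Q)\ge0.9$. Both have $O(n)$ nodes and treewidth at most $6$.*

These results do not settle Goal 1 in full. It remains open whether marginals of polylogarithmic order suffice when *both* models are arbitrary zero-field ferromagnets. Also, the learner of Theorem 2 is improper.

## 2 Technical Contributions – Proof Sketch

### 2.1 Preliminaries

A signed measure on $A\subseteq[n]$ is a function $\mu:\{-1,1\}^A\to\mathbb R$. Put
$$\|\mu\|=\sum_x|\mu(x)|,\qquad \mu[S]=\sum_x\mu(x)x_S.$$
Fourier inversion gives $\|\mu\|\le\sum_S|\mu[S]|$. Marginalizing does not increase the norm. Neither does taking the even or odd part with respect to flipping a set of coordinates.

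We write $P_A$ for the marginal of $P$ on $A$, and $\alpha_S=P[S]$. Since $P$ is invariant under $x\mapsto-x$, we have $\alpha_S=0$ for odd $|S|$. For disjoint $A,B$, decompose
$$P_{A\cup B}=\mathsf E_{A,B}+\mathsf O_{A,B},$$
where $\mathsf E_{A,B}$ is even in each of $x_A,x_B$ and $\mathsf O_{A,B}$ is odd in each. For $b\notin A$, let $o_A^b(u)=\mathbb E_P[x_b\mathbf 1\{x_A=u\}]$. Finally, define
$$\kappa(A,B)=\sum_{\{a,a'\}\subseteq A}\ \sum_{\{b,b'\}\subseteq B}\big|\mathrm{Cov}_P(x_ax_{a'},\,x_bx_{b'})\big|.$$

### 2.2 Quartets certify a cut vertex

Suppose $x_A$ and $x_B$ are independent given one spin $y$. By symmetry, $\mathbb E[x_S\mid y]$ is constant for even $|S|$ and is a multiple of $y$ for odd $|S|$. Hence, for $S\subseteq A$, $R\subseteq B$, $a\in A$ and $b\in B$,
$$\alpha_{S\cup R}=\alpha_S\alpha_R\quad(|S|\text{ even}),\qquad \alpha_{S\cup R}\,\alpha_{ab}=\alpha_{S\cup\{b\}}\,\alpha_{R\cup\{a\}}\quad(|S|\text{ odd}).\tag{1}$$
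These are exponentially many identities. Our main tool says that, in a ferromagnet, the case $|S|=|R|=2$ implies all the others, robustly and in $\ell_1$.

**Lemma 1.** *Let $P$ be a latent ferromagnet, let $A,B$ be disjoint, and let $a\in A$, $b\in B$. Then:*

1. $\|\mathsf E_{A,B}-P_A\otimes P_B\|\le\kappa(A,B)$.
2. $\|\alpha_{ab}\,\mathsf O_{A,B}-o_A^b\otimes o_B^a\|\le\kappa(A,B)$.
3. $\|P_{A\cup B}-P_A\otimes P_B\|\le\sum_{i\in A,\,j\in B}|\alpha_{ij}|$.

The proof takes two independent copies of the model and splits the graph into clusters on which the copies agree or disagree. A violation of (1) requires a cluster of *each* kind to join $A$ to $B$. The quartet covariances bound the probability of this event.

### 2.3 From one cut to the whole distribution

We cannot deform the graph of $P$ into a tree. Instead we interpolate through signed measures that follow $Q$ near the root and use marginals of $P$ below it. Each step changes the current measure by a small local defect applied to one of its own marginals. The total error is therefore at most $\prod(1+\text{defect})-1$, regardless of the depth of the tree.

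### 2.4 Graphs without cut vertices

For Theorem 3, the GHS inequality shows that the input to a hidden unit is typically either of logarithmic size or well separated from zero. In both cases, low moments control that unit's contribution to the log-density.

For Theorem 4, we encode a bit by which of two rarely active nodes is active. Parity constraints can then be imposed by attractive interactions, and we use them to share a secret recursively.

## 3 Related Work

Binary latent trees were first learned without assumptions on the weights by Cryan, Goldberg and Goldberg [CGG01]. Larger alphabets can encode noisy parity [MR05]. The closest work to ours is [KDDC23], whose bound improved an exponential one of Bresler and Karzand [BK20]. The idea of interpolating through signed measures, while controlling their norm inductively, is taken from [KDDC23].

The identities (1) are phylogenetic invariants [CF87, AR08]. Our algorithm combines recursive grouping [CTAW11] with an observable representation in the style of [HKZ12].

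Ferromagnets with hidden nodes were studied in [BKM19], under bounds on degrees and weights. RBMs with bounded weight norms were studied in [GKK20]. Moitra, Mossel and Sandon [MMS21] allow arbitrary hidden sets at high temperature, and learn in transportation distance. Identity testing is efficient for fully observed zero-field ferromagnets [DDK19]. It is hard for general models with hidden nodes [BMV08], and #BIS-hard for ferromagnets with fields of both signs [BCSV20].

Lemma 1 uses duplicated variables [Gin70] and the Edwards–Sokal coupling [ES88], a combination that appears in [CMR98]. Its third part is a standard type of bound [Leb72, New80]. Exact rigidity results of a similar flavor are known. A vanishing fourth cumulant forces Gaussianity [New75], and Pfaffian correlations force planarity [vEL23]. Recursive secret sharing on trees is due to Mossel [Mos01], and its consequences for low-degree methods are studied in [KM22]. Theorem 4 realizes it inside a ferromagnet.

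## 4 Algorithm

An *extension* from a coordinate $a$ to a set $C\ni a$ is a pair $E=(p,o)$ of signed measures on $C$. Here $p$ is even with $p[\emptyset]=1$, and $o$ is odd with $o[\{a\}]=1$. It acts on a signed measure $\mu$ on $\{a\}\cup R$, for any $R$ disjoint from $C$, by
$$(E\mu)(x_C,x_R)=\sum_{s=\pm1}\big(p(x_C)+s\,o(x_C)\big)\,\mu(s,x_R).$$
Its operator norm is at most $\|p\|+\|o\|$. Summing out $C\setminus\{a\}$ from $E\mu$ returns $\mu$, so $\|\mu\|\le\|E\mu\|$. Hence any two extensions from $a$ to $C$ satisfy
$$\|E'\mu-E\mu\|\le\big(\|p'-p\|+\|o'-o\|\big)\,\|E\mu\|.\tag{2}$$
An extension is specified by the numbers $\lambda(S)=p[S]+o[S]$ for $S\subseteq C$. A composition of extensions is again an extension.

Set
$$d=\max(k,4),\qquad \tau=\frac{\epsilon}{12n^3},\qquad K=\frac4\tau,\qquad \eta=K^{-2d-7},\qquad \zeta=2K\eta.$$
For a chosen coordinate $a$, let $S^\circ=\emptyset$ if $|S|$ is even and $S^\circ=\{a\}$ if $|S|$ is odd.

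> **Algorithm 1.**
>
> **Input:** numbers $\hat\alpha_S\in[-1,1]$ for $|S|\le d$, with $\hat\alpha_\emptyset=1$ and $\hat\alpha_S=0$ for odd $|S|$.
>
> For each connected component $W$ of the graph $\{ij:|\hat\alpha_{ij}|\ge\tau\}$, set $U\leftarrow W$ and do the following.
>
> 1. While $|U|>k$:
>    - For each $A\subset U$ with $2\le|A|\le k-1$, choose $a\in A$ and $b\in U\setminus A$ maximizing $|\hat\alpha_{ab}|$. For $S\subseteq A$, put $\lambda(S)=\hat\alpha_S$ if $|S|$ is even, and $\lambda(S)=\hat\alpha_{S\cup\{b\}}/\hat\alpha_{ab}$ if $|S|$ is odd.
>    - Say that $A$ *passes* if, for all $S\subseteq A$ and $R\subseteq U\setminus A$ with $|S\cup R|\le d$,
>    $$|\hat\alpha_{S\cup R}-\lambda(S)\,\hat\alpha_{S^\circ\cup R}|\le\zeta.\tag{3}$$
>    - If no set passes, reject. Otherwise take one that passes, record its extension, and delete $A\setminus\{a\}$ from $U$.
> 2. Take $A=U$ and any $a\in A$. Record the extension with $\lambda(S)=\hat\alpha_S$ for even $|S|$, $\lambda(\{a\})=1$, and $\lambda(S)=0$ otherwise.
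> 3. Let $L_1,\dots,L_s$ be the recorded extensions. Set $\widehat Q_W=L_1\cdots L_s\,\mathrm{unif}$, where $\mathrm{unif}$ is the uniform law of the last spin $a$.
>
> **Return** $\widehat Q=\bigotimes_W\widehat Q_W$.

The output is a signed measure. Section 7 converts it into a distribution.

## 5 A Two-Replica Inequality

**Proof of Lemma 1.** The statements are invariant under the signs $s_i$, so take all $s_i=1$. Let $\sigma,\sigma'$ be independent samples on all of $V$, with observed parts $x,x'$. Put $\xi_v=\sigma_v\sigma'_v$.

In the variables $(\xi,\sigma)$, an edge $uv$ has weight $1-\theta_{uv}^2$ if $\xi_u\ne\xi_v$. Otherwise its weight is
$$(1+\theta_{uv}\sigma_u\sigma_v)^2=(1-\theta_{uv})^2+4\theta_{uv}\mathbf 1\{\sigma_u=\sigma_v\}.$$
Expand the product over edges, and let $H$ be the set of edges that use the last term. This defines a joint law of $(\xi,H,\sigma)$. Call the components of $(V,H)$ *clusters*. The value of $\xi$ is constant on each cluster, and we call a cluster *positive* or *negative* accordingly. Given $(\xi,H)$, the configuration $\sigma$ assigns independent uniform signs to the clusters.

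Let $\mathcal X_+$ be the event that some positive cluster meets both $A$ and $B$. Define $\mathcal X_-$ in the same way for negative clusters. We record two symmetries.

- Off $\mathcal X_-$, flipping all negative clusters that meet $A$ maps $(x_A,x_A')$ to $(x_A',x_A)$.
- Off $\mathcal X_+$, flipping all positive clusters that meet $A$ maps $(x_A,x_A')$ to $(-x_A',-x_A)$.

Both operations preserve the law given $(\xi,H)$, and both fix $(x_B,x_B')$. So if $f(x_A,x_A',x_B,x_B')$ changes sign under both maps, then
$$|\mathbb Ef|\le\|f\|_\infty\Pr[\mathcal X_+\cap\mathcal X_-].\tag{4}$$

For distinct $i,i'\in A$ and distinct $j,j'\in B$,
$$2\,\mathrm{Cov}(x_ix_{i'},x_jx_{j'})=\mathbb E\big[x_ix_{i'}x_jx_{j'}(1-\xi_i\xi_{i'})(1-\xi_j\xi_{j'})\big].$$
The right side is four times the probability that $\xi_i\ne\xi_{i'}$, $\xi_j\ne\xi_{j'}$, and every cluster contains an even number of these four nodes. This event says that a positive cluster and a negative cluster match $\{i,i'\}$ to $\{j,j'\}$. The union of these events is $\mathcal X_+\cap\mathcal X_-$, so
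$$\Pr[\mathcal X_+\cap\mathcal X_-]\le\kappa(A,B)/2.\tag{5}$$

For part 1, let $F$ be the sign of $\mathsf E_{A,B}-P_A\otimes P_B$, which is even in $x_A$. Take
$$f=F(x_A,x_B)-F(x_A',x_B).$$
For part 2, let $F$ be the sign of $\alpha_{ab}\mathsf O_{A,B}-o_A^b\otimes o_B^a$, which is odd in $x_A$. Take
$$f=\big(F(x_A,x_B)\,x_a'-F(x_A',x_B)\,x_a\big)\,x_b'.$$
In each case $|f|\le2$, the function $f$ changes sign under both maps, and $\mathbb Ef$ is the norm to be bounded. Now apply (4) and (5).

For part 3, use the first form of $f$, with $F$ the sign of $P_{A\cup B}-P_A\otimes P_B$. This $f$ changes sign under the first map, so $|\mathbb Ef|\le2\Pr[\mathcal X_-]$. Nodes $i$ and $j$ share a negative cluster with probability $\mathbb E[(x_i-x_i')(x_j-x_j')]/4=\alpha_{ij}/2$. A union bound finishes the proof. ∎

## 6 Proof of Theorem 1 and Corollary 1

Write $\eta=\rho_4(P,Q)$ in this section. By suppressing nodes of degree two and inserting edges of weight $1$, we may take the tree of $Q$ to be rooted and binary. Identify each node with its set $A$ of descendant leaves, called a *clade*, and let $y_A$ be its spin under $Q$.

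By (1), $\mathrm{Cov}_Q(x_ax_{a'},x_bx_{b'})=0$ whenever a clade contains $a,a'$ but neither of $b,b'$. Therefore, for every clade $A$ and every set $B$ disjoint from it,
$$\kappa(A,B)\le3\eta\binom{|A|}2\binom{|B|}2.\tag{6}$$

Define odd measures $\omega_A$ recursively. For a leaf, let $\omega_{\{i\}}(x_i)=x_i/2$. If $A$ has children $A_1,A_2$, joined to it by weights $\theta_1,\theta_2$, put
$$\omega_A=\theta_1\,\omega_{A_1}\otimes P_{A_2}+\theta_2\,P_{A_1}\otimes\omega_{A_2},$$
$$\Delta_A=P_A-P_{A_1}\otimes P_{A_2}-\theta_1\theta_2\,\omega_{A_1}\otimes\omega_{A_2}.$$
These definitions use the weights of $Q$ and the marginals of $P$.

**Lemma 2.** $\|P-Q\|\le\prod_A(1+\|\Delta_A\|)-1$, *where the product is over internal nodes.*

*Proof.* For a partition $\mathcal A$ of $[n]$ into clades, let
$$\mu_{\mathcal A}=\mathbb E_y\bigotimes_{A\in\mathcal A}(P_A+y_A\omega_A).$$
The partition with one part gives $P$. The partition into leaves gives $Q$. Let $\mathcal A'$ be obtained by replacing one part $A$ with its children. Given $y_A$ and the spins of the other parts, the expectation of
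$$(P_{A_1}+y_{A_1}\omega_{A_1})\otimes(P_{A_2}+y_{A_2}\omega_{A_2})$$
is $P_A+y_A\omega_A-\Delta_A$. Thus $\mu_{\mathcal A}-\mu_{\mathcal A'}=\Delta_A\otimes\nu$, where $\nu$ is the expectation of the remaining factors.

Since $P_A$ has mass $1$ and $\omega_A$ has mass $0$, the measure $\nu$ is a marginal of $\mu_{\mathcal A}$. So $\|\nu\|\le1+\|\mu_{\mathcal A}-P\|$, and
$$1+\|\mu_{\mathcal A'}-P\|\le(1+\|\Delta_A\|)\,(1+\|\mu_{\mathcal A}-P\|).$$
Apply this once at each internal node. ∎

For disjoint clades $A,B$, define
$$e(A,B)=\big\|\mathsf O_{A,B}-\mathbb E[y_Ay_B]\,\omega_A\otimes\omega_B\big\|.$$
For two leaves, $e(\{i\},\{j\})\le\eta$. By Lemma 1(1),
$$\|\Delta_A\|\le\kappa(A_1,A_2)+e(A_1,A_2).\tag{7}$$

**Lemma 3.** *If $A$ has children $A_1,A_2$, then*
$$e(A,B)\le e(A_1,B)+e(A_2,B)+\kappa(A_1,A_2\cup B)+\kappa(A_2,A_1\cup B).$$

*Proof.* The measure $\mathsf O_{A,B}$ is the sum of a part that is even in $x_{A_2}$ and a part that is even in $x_{A_1}$. The first is the part of $\mathsf E_{A_2,A_1\cup B}$ that is odd in $x_B$. By Lemma 1(1), it is within $\kappa(A_2,A_1\cup B)$ of $P_{A_2}\otimes\mathsf O_{A_1,B}$. The second part is treated in the same way. Since $\mathbb E[y_{A_i}y_B]=\theta_i\,\mathbb E[y_Ay_B]$, the claim follows from the definition of $\omega_A$. ∎

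**Proof of Theorem 1.** Consider a node whose children $A,B$ have sizes $a\le b$. We bound $\kappa(A,B)+e(A,B)$ by applying Lemma 3 repeatedly, first inside $A$ and then inside $B$. This leaves $ab$ terms $e(\{i\},\{j\})$ and a number of $\kappa$ terms. We count the latter using (6), in units of $3\eta$.

- The term $\kappa(A,B)$ contributes at most $a^2b^2/4\le abn^3/16$.
- Expanding $A$ creates fewer than $2a$ terms, each at most $a^2n^2/4$. They contribute at most $abn^3/4$.
- Fix $i\in A$ and expand $e(B,\{i\})$. A node with children of sizes $c,c'$ contributes
$$\binom c2\binom{c'+1}2+\binom{c'}2\binom{c+1}2\le\frac{(cc')^2}2.$$
We have $cc'\le b^2/4$, and the products $cc'$ sum to $\binom b2$. The total over all $i\in A$ is therefore at most $ab^4/16\le abn^3/16$.

By (7), the defect at this node is at most $ab\,\eta\,(1+\frac98n^3)$. The products $ab$ sum to $\binom n2$, so $\Sigma:=\sum_A\|\Delta_A\|\le n^5\eta$.

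If $\Sigma\le1$, Lemma 2 gives $\mathrm{TV}(P,Q)\le(e^\Sigma-1)/2\le\Sigma$. Otherwise the theorem is trivial. ∎

**Proof of Corollary 1.** Estimate all moments of order at most four to within $\epsilon/(4n^5)$. By Hoeffding's inequality, this takes the stated number of samples. Accept $Q$ if all its moments are within $\epsilon/(2n^5)$ of the estimates. This accepts whenever $\mathrm{TV}(P,Q)\le\epsilon/(8n^5)$. By Theorem 1, it rejects whenever $\mathrm{TV}(P,Q)>\epsilon$.

For the second problem we use [KDDC23, Theorem 2]. Given samples from a latent tree, it outputs a latent tree within distance $\epsilon'$, with probability $1-\delta'$, in time polynomial in $n$, $1/\epsilon'$ and $\log(1/\delta')$. Run it with $\epsilon'=\epsilon/(8n^5)$ and $\delta'=\delta/2$. Reject if it does not return a latent tree within its time bound. Otherwise apply the identity test to its output. ∎

## 7 Proof of Theorem 2

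We use the parameters of Section 4. Assume that $|\hat\alpha_S-\alpha_S|\le\eta$ for all $|S|\le d$. For empirical moments, this holds with probability $1-\delta$ after $O(\eta^{-2}d\log(n/\delta))$ samples.

Until the final step we work within one component $W$, and write $P,\widehat Q$ for $P_W,\widehat Q_W$. Note that $P_W$ is again a latent ferromagnet.

**Lemma 4.** *Every pair $(a,b)$ chosen by the algorithm has $|\hat\alpha_{ab}|\ge\tau/2$. If $P\in\mathcal F_k$, the algorithm does not reject.*

*Proof.* By the choice of $(a,b)$, we have $|\lambda(\{i\})|\le1$ for all $i\in A$. When $A$ passes, (3) therefore gives $|\hat\alpha_{aj}|\ge|\hat\alpha_{ij}|-\zeta$ for $i\in A$ and $j\in U\setminus A$. So after $t$ steps, the graph on $U$ with threshold $\tau-t\zeta$ is connected. Since $n\zeta\le\tau/2$, the first claim follows.

Now let $P\in\mathcal F_k$ and $|U|>k$. Restrict the tree $T$ to the leaves in $U$, and suppress nodes of degree two. At least two internal nodes remain. Choose one that has exactly one internal neighbor, and let $A$ be the set of its adjacent leaves. Then $2\le|A|\le k-1$, and (1) holds for $A$ and $U\setminus A$.

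With estimates in place of moments, both identities in (1) hold within $4\eta$. In the odd case we divide by $|\hat\alpha_{ab}|\ge\tau/2$. This gives (3), since $\zeta=8\eta/\tau$. ∎

From now on, $P$ is any latent ferromagnet and the algorithm has not rejected. Each coordinate in $U$ represents a *group* of original coordinates. Groups begin as singletons, and each step merges the groups represented by $A$ into one group represented by $a$.

**Lemma 5.** *Every group $C$ satisfies $\kappa(C,W\setminus C)\le K^{d+2}\eta$.*

*Proof.* Take $S_0\subseteq W$ with $|S_0|\le d$. Let $A_t$ and $\lambda_t$ be the set and the numbers recorded at step $t$. Obtain $S_t$ from $S_{t-1}$ by replacing $S_{t-1}\cap A_t$ with $(S_{t-1}\cap A_t)^\circ$. Then
$$\widehat Q[S_0]=\hat\alpha_{S_s}\prod_{t=1}^s\lambda_t(S_{t-1}\cap A_t).\tag{8}$$
By (3), $\hat\alpha_{S_{t-1}}$ is within $\zeta$ of $\lambda_t(S_{t-1}\cap A_t)\,\hat\alpha_{S_t}$. At the last step the two are equal.

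A factor in (8) has absolute value at most $1$ unless $|S_{t-1}\cap A_t|\ge3$. In that case it is at most $K$, and the set loses at least two elements. All partial products are therefore at most $K^{d/2}$ in absolute value. Telescoping gives
$$|\widehat Q[S_0]-\alpha_{S_0}|\le\eta+n\zeta K^{d/2}\le3nK^d\eta=:\eta_1.$$

An even subset of $C$ has been reduced to $\emptyset$ by the time $C$ is formed. So (8) gives $\widehat Q[S\cup R]=\widehat Q[S]\,\widehat Q[R]$ for even $S\subseteq C$ and any $R\subseteq W\setminus C$. Hence each covariance in $\kappa(C,W\setminus C)$ is at most $4\eta_1$ in absolute value. Their sum is at most $n^4\eta_1\le K^{d+2}\eta$. ∎

**Lemma 6.** $\|\widehat Q-P\|\le(1+K^{-2})^{|W|}-1$.

*Proof.* For a group $C\ne W$ formed with the pair $(a,b)$, define the extension
$$E_C=(P_C,\ o_C^b/\alpha_{ab}).$$
Since $|\alpha_{ab}|\ge\tau/3$, its norm is at most $K$. For a singleton, let $E_C$ be the identity. For $C=W$, let $E_W$ have even part $P$ and an arbitrary odd part. It will be applied only to the uniform law, so its odd part plays no role.

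Let $\Pi_C$ be the map that sums out $C\setminus\{a\}$ and then applies $E_C$. Writing $B=W\setminus C$, we have
$$\Pi_CP=P_C\otimes P_B+o_C^b\otimes o_B^a/\alpha_{ab}.$$
By Lemma 1(1), Lemma 1(2) and Lemma 5, $\|\Pi_CP-P\|\le K^{d+3}\eta$.

Suppose step $t$ merges $C_1,\dots,C_j$ into $C$, and let $A$ be their set of representatives. Put $\mathcal E=\bigotimes_iE_{C_i}$, whose norm is at most $K^k$. Telescoping gives
$$\|\Pi_{C_1}\cdots\Pi_{C_j}P-P\|\le jK^{k-1}\cdot K^{d+3}\eta\le K^{2d+3}\eta.$$
Now sum out $W\setminus C$, once directly and once after multiplying by $x_b$. This gives
$$\|\mathcal EP_A-P_C\|\le K^{2d+3}\eta,\qquad\|\mathcal Eo_A^b-o_C^b\|\le K^{2d+3}\eta.$$

Write $L_t=(p,o)$. Comparing moments gives
$$\|p-P_A\|\le2^k\eta,\qquad\|o-o_A^b/\alpha_{ab}\|\le2^{k+1}K^2\eta.$$
Combining the last two displays,
$$\|\mathcal Ep-P_C\|+\|\mathcal Eo-o_C^b/\alpha_{ab}\|\le K^{2d+5}\eta=K^{-2}.\tag{9}$$
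At the last step, only the even parts are needed.

Let $\mu_t$ be obtained from $L_{t+1}\cdots L_s\,\mathrm{unif}$ by applying $E_C$ for every group $C$ present after step $t$. Then $\mu_0=\widehat Q$ and $\mu_s=P$. Passing from $\mu_t$ to $\mu_{t-1}$ replaces $E_C$ with $\mathcal EL_t$. By (2) and (9),
$$\|\mu_{t-1}-\mu_t\|\le K^{-2}\|\mu_t\|.$$
There are at most $|W|$ steps, so the claim follows as in Lemma 2. ∎

**Completing the proof.** We return to the full distribution. Lemma 1(3), applied to one component at a time, gives
$$\Big\|P-\bigotimes_WP_W\Big\|\le\binom n2(\tau+\eta)\le n^2\tau.$$
Together with Lemma 6, this yields
$$\|\widehat Q-P\|\le n^2\tau+(1+K^{-2})^n-1\le2n^2\tau.$$

The integral of a product function $\prod_ig_i(x_i)$ against $\widehat Q$ can be computed in $n2^{O(k)}$ operations. Indeed, step $t$ replaces the factors on $A_t$ by a single factor on its representative. In particular, we can evaluate $\widehat Q(z)$ for any prefix $z=(x_1,\dots,x_{i-1})$.

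Define $\widehat P$ sequentially. Given the prefix $z$, the next spin is $+1$ with probability $r(z)$. This is the ratio $\widehat Q(z,1)/\widehat Q(z)$ clipped to $[0,1]$, or $1/2$ if $\widehat Q(z)\le0$. This gives both a sampler and an evaluator.

Let $r^*(z)$ be the corresponding conditional probability under $P$. Then
$$P(z)\,|r(z)-r^*(z)|\le|\widehat Q(z,1)-P(z,1)|+2|\widehat Q(z)-P(z)|.$$
This is immediate if $\widehat Q(z)\le0$. Otherwise it follows from $\widehat Q(z)|r-r^*|\le|\widehat Q(z,1)-\widehat Q(z)r^*|$. Coupling the two distributions one coordinate at a time, we get
$$\mathrm{TV}(P,\widehat P)\le3n\|\widehat Q-P\|\le\epsilon/2.$$
This proves soundness, and Lemma 4 proves completeness. The search for passing sets takes $n^{O(k)}$ operations.

For the last statement of the theorem, suppose that $Q\in\mathcal F_k$ and $\rho_d(P,Q)\le\eta$. Run the algorithm on the exact moments of $Q$. It does not reject. Its input is $\eta$-accurate for both $P$ and $Q$, so its output is within $\epsilon/2$ of each. ∎

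## 8 Proof of Theorem 3

After relabeling spins, a restricted model has the form
$$\log P(x)=\text{const}+\sum_{i<j}J_{ij}x_ix_j+\sum_{h\text{ hidden}}\log(2\cosh\ell_h),\qquad \ell_h=\sum_iJ_{hi}x_i,$$
where $J_e=\operatorname{artanh}\theta_e\ge0$.

We use the GHS inequality [GHS70]. It states that, in a ferromagnet with nonnegative fields, all third derivatives of the log-partition function with respect to the fields are nonpositive.

**Lemma 7.** *Fix a hidden node $h$. Write $\ell=\ell_h$ and $M=\mathbb E[\ell\mid\sigma_h=1]$. If $\ell$ is not identically zero, then for all $t\ge0$,*
$$P(|\ell|>M+t)\le2e^{-t^2/2M},\qquad P(|\ell|\le M/2)\le e^{-M/8}.$$

*Proof.* Let $\nu$ be the model with $h$ deleted, and let $\psi(t)=\log\mathbb E_\nu e^{t\ell}$. Conditioning on $\sigma_h=1$ tilts $\nu$ by $e^\ell$, so $\psi'(1)=M$. By symmetry $\psi'(0)=0$, and by GHS $\psi'$ is concave on $[0,\infty)$. Hence $\psi'(t)\ge tM$ on $[0,1]$ and $\psi'(t)\le tM$ on $[1,\infty)$. Integrating,
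$$\mathbb E[e^{\lambda\ell}\mid\sigma_h=1]=e^{\psi(1+\lambda)-\psi(1)}\le e^{\lambda M+\lambda^2M/2}\qquad(\lambda\ge-1).$$
Apply Markov's inequality with $\lambda=t/M$ and with $\lambda=-1/2$. The conditioning does not change the law of $|\ell|$. Under it, each negative value of $\ell$ is no more likely than its opposite. Both bounds follow. ∎

The next lemma is a standard moment-matching estimate.

**Lemma 8.** *Let $f$ be analytic on a neighborhood of the strip $|\operatorname{Im}z|\le1$, with $|f(z)|\le4(1+|z|)$ on the strip. Suppose that $\mathbb EX^{2D}\le(v^2D)^D$ for some $v\ge1$, and that $|\mathbb EX^j-\mathbb EY^j|\le\gamma$ for all $j\le2D$. Then*
$$|\mathbb Ef(X)-\mathbb Ef(Y)|\le O(v^2D)\big(e^{-\sqrt D/(8v)}+3^D\gamma\big).$$

*Proof.* Put $R=4v\sqrt D$ and expand $f(u)=\sum_jc_jT_j(u/R)$ in Chebyshev polynomials on $[-R,R]$. A function that is analytic and bounded by $m$ inside the Bernstein ellipse with parameter $r$ has $|c_j|\le2mr^{-j}$ [Tre13, Theorem 8.1]. For $r=1+1/R$ the scaled ellipse lies in the strip, so $|c_j|\le24R(1+1/R)^{-j}$.

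Let $p$ be the truncation at degree $D$. Since $|T_j(w)|\le(2|w|)^j$ for $|w|\ge1$, every real $u$ satisfies
$$|f(u)-p(u)|\le O(R^2)\big(e^{-D/(2R)}+(2u/R)^{2D}\big).$$
The last term has mean at most $4^{-D}+\gamma$ under both $X$ and $Y$. The absolute values of the coefficients of $T_j$ sum to at most $3^j$, so $|\mathbb Ep(X)-\mathbb Ep(Y)|\le O(R^2)3^D\gamma$. Adding these bounds proves the lemma. ∎

**Proof of Theorem 3.** Take $D=\lceil C_1L^4\rceil$, $d=2D$ and $\eta=e^{-C_2L^5}$. Here $C_1$ is a large constant, and $C_2$ is large compared with $C_1$. We claim that each hidden node of $P$ satisfies
$$(\mathbb E_P-\mathbb E_Q)\log(2\cosh\ell)\le\epsilon^2/N.\tag{10}$$
Put $s=\max(1,M/(48L))$, so that $s\le N$. By Lemma 7, the variable $\ell/s$ under $P$ satisfies the moment hypothesis of Lemma 8 with $v=O(L)$. Its moments under $P$ and $Q$ differ by at most $\gamma=N^{2D}\eta$. So for every $f$ as in Lemma 8,
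$$|(\mathbb E_P-\mathbb E_Q)f(\ell/s)|\le\epsilon^2/(2N^2).\tag{11}$$

*Case 1: $M\le48L$.* Here $s=1$, and (11) with $f=\log\cosh$ gives (10).

*Case 2: $M>48L$.* Let $g=\ell\tanh(\ell/s)$. Since $|\ell|\le N$ and $s\ge1$,
$$0\le\log(2\cosh\ell)-g\le3Ne^{-2|\ell|/s}.$$
By Lemma 7, the mean of this difference under $P$ is at most
$$3N(e^{-M/s}+e^{-M/8})\le6Ne^{-6L}\le\epsilon^2/(2N).$$
Its mean under $Q$ is nonnegative. Also, (11) with $f(z)=z\tanh z$ gives $(\mathbb E_P-\mathbb E_Q)g\le\epsilon^2/(2N)$. This proves (10).

The pairwise terms of $\log P$ contribute at most $N\eta\le\epsilon^2$. Hence $(\mathbb E_P-\mathbb E_Q)\log P\le2\epsilon^2$. The same bound holds with $P$ and $Q$ exchanged. Adding the two gives
$$\mathrm{KL}(P\|Q)+\mathrm{KL}(Q\|P)\le4\epsilon^2,$$
and Pinsker's inequality concludes the proof. ∎

## 9 Proof of Theorem 4

We use variables in $\{0,1\}$. Passing to spins changes the fields and preserves the signs of the couplings.

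**Construction.** Fix a small constant $p>0$ and let $D=\lceil p^{-5/2}\rceil$. A *cell* is a pair of bits $z=(z_0,z_1)$. Write $|z|=z_0+z_1$ and $\bar z=(z_1,z_0)$.

A gadget of level $0$ is a single observed cell, with weight $1$. A gadget of level $t$ has a hidden root cell $z$ and $D$ pairs of gadgets of level $t-1$. Each pair, with root cells $u$ and $v$, contributes the factor
$$w(z,u,v)=p^{|u|+|v|}\prod_{i,j\in\{0,1\}}(1+z_{i\oplus j}\,u_iv_j).$$
The root also has a field $\lambda_t^{|z|}$, chosen below. A gadget of level $t$ has $n=2(2D)^t$ observed bits.

**Small marginals do not see a swap.** Let $S$ be a set of fewer than $2^t$ observed bits. Let $W_t(z,x_S)$ be the total weight of the configurations with the given values. We claim that
$$W_t(z,x_S)=W_t(\bar z,x_S).\tag{12}$$
This is clear for $t=0$, where $S$ is empty. For $t>0$, one member of each pair contains fewer than $2^{t-1}$ bits of $S$. Swap the root cell of that member. The claim then follows from the induction hypothesis and
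$$w(\bar z,\bar u,v)=w(\bar z,u,\bar v)=w(z,u,v).$$

**Choice of fields.** Let $\Lambda_t(z)$ be the total weight given the root, normalized so that $\Lambda_t(00)=1$. Choose $\lambda_t$ so that $\Lambda_t(10)=1$. By (12), also $\Lambda_t(01)=1$.

We show by induction that $\Lambda_t(11)\le2$. This holds for $t=0$. One pair contributes
$$Z(z)=\sum_{u,v}w(z,u,v)\,\Lambda_{t-1}(u)\,\Lambda_{t-1}(v).$$
Terms with $u=00$ or $v=00$ do not depend on $z$. Terms with $|u|+|v|\ge3$ are $O(p^3)$. Hence
$$Z(00)=1+O(p),\qquad Z(z)=Z(00)+2p^2|z|+O(p^3),$$
with absolute constants. For small $p$, this gives
$$\Lambda_t(11)=\left(\frac{Z(11)Z(00)}{Z(10)^2}\right)^D=(1+O(p^3))^D\le2.$$

**The root can be recovered.** We show by induction that the root cell can be estimated from the observed bits with error probability at most $p^3$, conditionally on each of its values. This is trivial at level $0$.

Say that a pair has *type $c$* if $|u|=|v|=1$ and its active bits $u_i,v_j$ satisfy $i\oplus j=c$. Given $z$, the pairs are independent, and each has type $c$ with probability
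$$\frac{2p^2(1+z_c)}{Z(z)}=2p^2(1+z_c)+O(p^3).$$
By the induction hypothesis, the estimated pairs are also independent given $z$, and have type $c$ with probability $2p^2(1+z_c)+O(p^3)$. Estimate $z_c=1$ exactly when more than $3p^2D$ estimated pairs have type $c$. By the Chernoff bound, the error probability is at most $2\exp(-\Omega(p^{-1/2}))$. This is at most $p^3$ for small $p$.

**The two models.** Take a gadget of level $t$. Multiply its weight by $e^{10(z_0-z_1)}$ at the root to obtain $P$, and by $e^{10(z_1-z_0)}$ to obtain $Q$. By (12), their marginals on fewer than $2^t=n^{\Omega(1)}$ bits coincide. With probability at least $0.999$, the root is $10$ under $P$ and $01$ under $Q$. For small $p$, recovering the root shows that $\mathrm{TV}(P,Q)\ge0.99$.

It remains to remove the cubic factors. Replace each factor $1+abc$ by
$$\sum_{h\in\{0,1\}}e^{Jh(a+b+c-3)}=1+e^{J(a+b+c-3)}.$$
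This adds one hidden node with positive couplings, and changes the factor by a relative error of at most $e^{-J}$. There are $O(n)$ such factors. Taking $J=2\log n$ therefore changes each law by $o(1)$ in total variation.

The replacement preserves the symmetries of $w$, so (12) remains exact. The bags consisting of $z,u,v$ and one new node form a tree decomposition of width $6$. ∎
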